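\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNPpoly}{\mathrm{coNP/poly}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rows}{\mathrm{rows}}

\title{Conditionally tight vertex bounds for solution-recovering reductions to the Hamiltonian cycle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact cover, which includes generalised Sudoku, is NP-complete and can therefore be reduced to the Hamiltonian cycle problem (HCP). We ask how many vertices a polynomial-time reduction needs if a cover must be recoverable from any Hamiltonian cycle. An instance with $n$ elements and total set size $L$ is converted to a graph with $\sqrt{nL}$ vertices, up to logarithmic factors. Unless $\NP\subseteq\coNPpoly$, no such reduction saves a factor $n^{\varepsilon}$ when $L=n^c$, for any fixed $c>1$. In the same sense, the optimum is $\sqrt{nL}$ vertices for clique, $n^{1-1/k}L^{1/k}$ variables for $k$-SAT and, allowing randomisation, only $n+\sqrt L$ vertices for chromatic number. Under the same assumption, it follows that no solution-recovering reduction takes chromatic number on $n$ vertices to HCP on $O(n^{3/2-\varepsilon})$ vertices, or to 3-SAT on $O(n^{4/3-\varepsilon})$ variables. The lower bounds combine a direct product theorem for instance compression with a method of finding Hamiltonian cycles from few edges and few guesses.
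\end{abstract}

\section{Introduction}\label{sec-intro}

An instance of \emph{exact cover} is a family of subsets of an $n$-element universe, and a solution is a subfamily containing each element exactly once. We write $L$ for the sum of the sizes of the sets. We assume that no set is empty and that each element lies in some set, so $L\ge n$. Many puzzles and design problems take this form. For instance, Sudoku with $N$ symbols has $n=4N^2$ and $L\le 4N^3$. The \emph{Hamiltonian cycle problem} (HCP) asks for a cycle that visits every vertex of an undirected graph once. Both problems are on Karp's list \cite{karp}, so either can be solved by converting it to the other.

Whether a conversion is useful depends on how large its output is. Haythorpe \cite{haythorpe} converted Sudoku to HCP with $O(N^3)$ vertices. He observed that HCP often gives small instances compared with other targets, and drew attention to the question of which NP-complete problems are the best targets. Work on this question \cite{dewdney,creignou,ehr,fht} has consisted mainly of constructing economical conversions. To prove that one target is better than another, we also need lower bounds that hold for all conversions. This paper provides such bounds, with the correct exponents.

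By a \emph{conversion} we mean a polynomial-time reduction together with a polynomial-time \emph{recovery algorithm}. The reduction may be randomised. For every solvable instance, the following must hold with probability at least $1/2$: the output is solvable, and the recovery algorithm turns any solution of the output into a solution of the original instance. The recovery algorithm may read the original instance and the random bits. The \emph{order} of an instance is given in the table below, and bounds on the order refer to all outcomes of the random bits. Throughout, $k\ge3$ is fixed, and $\Ot$ hides powers of $\log L$.

\begin{center}
\begin{tabular}{lll}
\hline
Target problem & Order & $f(n,L)$\\
\hline
HCP, directed HCP, clique & vertices & $\sqrt{nL}$\\
SAT (clauses of any width) & variables plus clauses & $\sqrt{nL}$\\
$k$-SAT & variables & $n^{1-1/k}L^{1/k}$\\
Chromatic number & vertices & $n+\sqrt L$\\
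\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm-main}
Fix a target problem and its function $f$ from the table.
\begin{enumerate}
\item[(a)] Exact cover has a conversion to the target of order $\Ot(f(n,L))$. The conversion to chromatic number is randomised, and the others are deterministic.
\item[(b)] Suppose that $\NP\not\subseteq\coNPpoly$, and let $c>1$ and $\varepsilon>0$. Then no conversion to the target has order $O(\nu^{-\varepsilon}f(\nu,\nu^c))$, as $\nu\to\infty$, on the instances with $n\le\nu$ and $L\le\nu^c$.
\end{enumerate}
\end{theorem}

The assumption in (b) holds unless the polynomial hierarchy collapses. When $L=n^2$, the optimal exponent is $3/2$ for HCP, $4/3$ for 3-SAT and $1$ for chromatic number. This separates the targets from one another.

\begin{theorem}\label{thm-colour}
Suppose that $\NP\not\subseteq\coNPpoly$, and let $\varepsilon>0$. Then chromatic number on $n$-vertex graphs has no conversion of order $O(n^{3/2-\varepsilon})$ to HCP, directed HCP, clique or SAT, and no conversion of order $O(n^{1+1/k-\varepsilon})$ to $k$-SAT.
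\end{theorem}

Two kinds of lower bound were previously available under this assumption. The first says that instances cannot be compressed \cite{fs,dvm,dm,jp}. A graph on $M$ vertices holds fewer than $M^2$ bits, so this method forces about $\sqrt L$ vertices. The second says that solutions cannot be compressed \cite{drucker,dns}, and forces about $n$ vertices. Neither method distinguishes HCP from chromatic number, since both problems have instances of quadratic length and solutions of nearly linear length. Recently, Aggarwal \cite{aggarwal} showed that witness-preserving reductions from Hamiltonian path to 3-SAT or independent set need $\Omega(n\log n)$ variables or vertices, under a new hypothesis on witness length. We know of no earlier bound of the form $n^{1+\Omega(1)}$ between two of Karp's graph problems.

Our proof measures the two kinds of compression together. Theorem \ref{thm-hcp} shows that a Hamiltonian cycle on $M$ vertices can be found by guessing about $r$ bits and uncovering about $M^2/r$ edges. Theorem \ref{thm-product} shows that exact cover admits no comparable trade-off. Sections \ref{sec-conversion}--\ref{sec-other} give the conversions, and Sections \ref{sec-reducing}--\ref{sec-size} give the lower bounds.

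Note that we count vertices, the parameter in which worst-case running times for HCP are usually stated. The linear reductions of \cite{creignou,fht} count the total length of the input, and our lower bounds do not restrict those. Also, Theorem \ref{thm-main}(b) concerns exact cover as a whole, and makes no claim about the special instances arising from Sudoku.

\section{Conversion of exact cover to HCP}\label{sec-conversion}

All of our conversions pass through one intermediate problem. A \emph{table system} consists of Boolean variables and $G$ constraints, with every variable appearing in some constraint. Constraint $\tau$ involves $w_\tau\ge1$ variables and is given by its truth table. Let $T=\sum_\tau 2^{w_\tau}$.

\begin{lemma}\label{lem-table}
Exact cover has a deterministic conversion to table systems with $G=\Ot(n)$ and $T=\Ot(L)$.
\end{lemma}

\begin{proof}
Suppose that element $e$ lies in $d_e$ sets. Use $\lceil\log_2d_e\rceil+1$ variables to name one of these sets, $A_e$, and use one constraint to exclude invalid names.

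An \emph{incidence} is a pair $(e,A)$ with $e\in A$. We encode it in $O(\log L)$ bits as the number of $e$ followed by the name of $A$ at $e$. Order each set cyclically, and put $\sigma(e,A)=(e',A)$, where $e'$ follows $e$ in $A$. Introduce a variable for each bit of $\sigma(e,A_e)$, tied to the name of $A_e$ by a table of size $O(d_e)$.

The cycles of the permutation $\sigma$ correspond to the sets. Hence the incidences $(e,A_e)$ are those of an exact cover precisely when $\sigma$ permutes them. To check this, sort the $n$ words $\sigma(e,A_e)$ with Batcher's network \cite{batcher} and compare the result with the list of words $(e,A_e)$. This takes $O(n\log^3L)$ gates, each of which is a constraint on at most three variables. Since $\sum_e d_e=L$, the bounds follow.
\end{proof}

Now fix $\kappa\ge2$, and split the variables of each constraint $\tau$ into $\kappa$ \emph{parts} of size at most $\lceil w_\tau/\kappa\rceil$. Each part $\xi_1,\dots,\xi_h$ receives its own \emph{indicator} variable $[u]$ for every binary string $u$ of length at most $h$. A unit clause makes the indicator of the empty string true, and we add the clauses
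\[
[u]\wedge(\xi_{|u|+1}=\beta)\;\Longrightarrow\;[u\beta]\qquad(|u|<h,\ \beta\in\{0,1\}).
\]
These force the indicator of the actual value of the part to be true. They allow the indicators of all its other values to be false. Call the resulting formula $\Psi_\kappa$. Its clauses have at most three literals, and by H\"older's inequality its number of variables and clauses is
\begin{equation}\label{eq-holder}
O\Big(\sum_\tau2^{w_\tau/\kappa}\Big)=O\big(G^{1-1/\kappa}T^{1/\kappa}\big)=\Ot\big(n^{1-1/\kappa}L^{1/\kappa}\big).
\end{equation}

For HCP we take $\kappa=2$. The formula $\Psi_2$ is handled by the textbook chain gadget \cite{sipser}. Each truth table is stored in the arcs between two sets of vertices, a layout also used in \cite{jp}. The directed graph has the following vertices.

\begin{itemize}
\item A \emph{clause vertex} for each clause of $\Psi_2$. It is \emph{served} by each literal of the clause.
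\item For each constraint $\tau$, a \emph{row vertex} $r_{\tau u}$ for each value $u$ of its first part, and a \emph{column vertex} $c_{\tau v}$ for each value $v$ of its second part. These are served by $\neg[u]$ and $\neg[v]$ respectively.
\item For each variable $\xi$ of $\Psi_2$, a \emph{chain} $p_0,\dots,p_{3d}$. Here $d\ge1$ is the number of pairs $(\lambda,x)$ in which $\lambda\in\{\xi,\neg\xi\}$ serves the vertex $x$.
\item \emph{Junctions}. Arrange the variables of $\Psi_2$ and the constraints in one cyclic list, and place a junction between each two consecutive entries.
\end{itemize}

The arcs are as follows.

\begin{itemize}
\item Consecutive vertices of a chain are joined in both directions. Each end of the chain has an arc from the preceding junction and an arc to the following junction.
\item The $h$th pair $(\lambda,x)$ of a chain gives a \emph{detour}. This is $p_{3h-2}\to x\to p_{3h-1}$ if $\lambda=\xi$, and $p_{3h-1}\to x\to p_{3h-2}$ if $\lambda=\neg\xi$.
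\item Each $r_{\tau u}$ has an arc from the junction preceding $\tau$, and each $c_{\tau v}$ has an arc to the junction following $\tau$. There is an arc $r_{\tau u}\to c_{\tau v}$ whenever $\tau$ allows $(u,v)$.
\end{itemize}

\section{Explanation of the conversion}\label{sec-explanation}

\begin{theorem}
The graph of Section \ref{sec-conversion} is Hamiltonian if the table system is satisfiable, and every Hamiltonian cycle yields a solution of the table system.
\end{theorem}

\begin{proof}
Given a solution, make $[u]$ true exactly when $u$ is a prefix of the value of its part. Visit the junctions in order. Traverse a chain from $p_0$ if its variable is true, and from $p_{3d}$ otherwise. Cross each constraint through the row and column of its actual values. Every remaining vertex is served by a true literal, so it can be collected by a detour.

Conversely, consider a Hamiltonian cycle and one of the chains. The cycle uses exactly one arc from the preceding junction to an end of the chain, and exactly one arc from an end to the following junction. These arcs meet different ends, since otherwise the other end would have only one available neighbour. Thus each $p_{3h}$ is adjacent on the cycle to all of its neighbours in the chain. It follows that $p_{3h-2}$ and $p_{3h-1}$ are either adjacent to each other on the cycle, or both adjacent to the vertex $x$ of their detour. So the chain is traversed from end to end, and no detour is used only in part. Make the variable true if the traversal starts at $p_0$. Then every vertex visited by a detour is served by a true literal. In particular, $\Psi_2$ is satisfied.

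The junction preceding $\tau$ is followed by some $r_{\tau u}$. This vertex is not on a detour, so it is followed by some $c_{\tau v}$ with $(u,v)$ allowed, and then by the next junction. Every other row vertex of $\tau$ must be entered from a chain, and every other column vertex must be left towards a chain. These vertices are therefore on detours, and their indicators are false. Since the indicators of the actual values are true, the actual values are $u$ and $v$. Hence $\tau$ is satisfied.
\end{proof}

By \eqref{eq-holder}, the graph has $\Ot(\sqrt{nL})$ vertices. Karp's conversion to an undirected graph \cite{karp} triples this number. This proves Theorem \ref{thm-main}(a) for both versions of HCP. It also shows that lower bounds need only be proved for the undirected version.

\section{Conversions to other target problems}\label{sec-other}

\paragraph{$k$-SAT.} Add to $\Psi_k$ the clause $\neg[u_1]\vee\dots\vee\neg[u_k]$ for each tuple of values that a constraint forbids. This adds no variables, so \eqref{eq-holder} applies.

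\paragraph{Clique.} Take $\kappa=2$ and create a vertex for each value of each part. Join values of different parts if they agree on shared variables and, when the parts belong to the same constraint, are allowed together. The cliques of size $2G$ correspond to the solutions.

\paragraph{SAT.} Take $\kappa=2$. For each value $v$ of the second part of $\tau$, introduce a variable $\zeta_{\tau v}$, with at most $w_\tau$ clauses saying that $\zeta_{\tau v}$ implies this value. For each value $u$ of the first part, one clause says that either the first part differs from $u$, or $\zeta_{\tau v}$ holds for some $v$ with $(u,v)$ allowed. The order is $O(\sum_\tau w_\tau2^{w_\tau/2})=\Ot(\sqrt{nL})$.

\paragraph{Chromatic number.} Here all of the tables can share their columns. Let $q$ be the least power of two with $q\ge G+\sqrt T$, and put $Q=2q$. Call the last $\min(w_\tau,\log_2q)$ variables of $\tau$ its suffix, and the others its prefix. For each value $\pi$ of the prefix, write the statement ``the prefix differs from $\pi$, or the suffix has a value allowed with $\pi$'' as a formula in disjunctive normal form. The table system is the conjunction of these formulas. Their number is $P\le G+T/q\le q$, and each has at most $Q$ terms. Pad each formula with contradictory terms, so that its terms are indexed by $\mathbb Z_Q$.

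Choose independent uniform shifts $\theta_1,\dots,\theta_P\in\mathbb Z_Q$, and let $\Delta=\log_2Q+2$. We build a list colouring instance. Its colours are $0$ and $1$, a private colour $p_i$ for each formula $i$, and \emph{slots} $(j,h)$ with $j\in\mathbb Z_Q$ and $1\le h\le\Delta$. Its vertices are as follows.

\begin{itemize}
\item For each variable $\xi$, a vertex $g_\xi$ with list $\{0,1\}$.
\item For each formula $i$, each variable $\xi$ of its constraint and each $\beta\in\{0,1\}$, two adjacent vertices $x_{i\xi\beta}$ and $y_{i\xi\beta}$. The first is adjacent to $g_\xi$ and has list $\{\beta,p_i\}$. The list of the second consists of $p_i$ and all slots $(j,h)$ such that term $j+\theta_i$ of formula $i$ does not contain the literal $\xi\ne\beta$. Any two $y$ vertices of different formulas are adjacent.
\item A clique of $Q\Delta-P$ \emph{fillers}, adjacent to all $y$ vertices. Their lists consist of all the slots.
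\end{itemize}

In a proper colouring, read the colour of $g_\xi$ as the value of $\xi$. If this value is $\beta$, then $x_{i\xi\beta}$ has colour $p_i$, so $y_{i\xi\beta}$ uses a slot. Thus every formula uses a slot. Different formulas use different slots, and the fillers leave only $P$ of them, so every formula uses exactly one. The term belonging to that slot contains no false literal. Hence all the formulas are satisfied.

Conversely, fix a solution and a true term in each formula. After shifting, these terms ask for independent uniform values of $j$. The probability that some $j$ is requested at least $\Delta$ times is at most $Q\binom P\Delta Q^{-\Delta}\le Q/\Delta!\le1/2$. Otherwise the formulas can be given distinct suitable slots. Colour $(x_{i\xi\beta},y_{i\xi\beta})$ with $p_i$ and the slot of formula $i$ when $\xi=\beta$, and with $\beta$ and $p_i$ when $\xi\ne\beta$. The fillers take the remaining slots.

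Finally, remove the lists by adding a clique with one vertex per colour, and joining each old vertex to the colours missing from its list. The order is $O(Q\log T)=\Ot(n+\sqrt L)$. This completes the proof of Theorem \ref{thm-main}(a).

\section{Reducing HCP instances by sampling and guessing}\label{sec-reducing}

For the lower bounds, imagine a solver with unlimited computing power who learns only $\ell$ bits about an instance, but need only succeed with probability $2^{-t}$. The following definition combines the oracle protocols of \cite{dvm} with the small success probabilities of \cite{drucker}.

\begin{definition}
A \emph{strategy of cost $\ell$} for a search problem partitions the inputs of a given size into at most $2^\ell$ classes. Each class has a circuit that decides membership of the class and computes an output for each member. A \emph{$(t,\ell)$-scheme} is a probability distribution on such strategies under which, for every solvable input, the output is a solution with probability at least $2^{-t}$. As the input length grows, the sizes of all the circuits must be bounded by one polynomial.
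\end{definition}

The circuits need not be easy to find. Our aim in this section is the following trade-off.

\begin{theorem}\label{thm-hcp}
For integers $M\ge3$ and $1\le r\le M$, HCP on $M$ vertices has a $(t,\ell)$-scheme with $t=O(r\log^2M)$ and $\ell=O((M^2/r)\log^3M)$.
\end{theorem}

The closest earlier results are the sparsification theorems of Ajaykrishnan, Lokshtanov, Saurabh and Xue \cite{elsx} and of Koana, Kumabe and Nederlof \cite{kkn}. As in \cite{elsx}, we use the rank method of \cite{bckn}, guess a few edges of a cycle, and keep the edges that often occur with them. That algorithm spends time $M^{O(r)}$ on the whole graph, so it does not provide the small circuits we require. Ours sees only a sample of the edges. Its analysis borrows minimal fragments from Park and Pham \cite{pp} and averaging over time from Littlestone \cite{littlestone}, and its potential function resembles that of Campos and Samotij \cite{cs}.

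We identify a graph on $\{1,\dots,M\}$ with its set of edges. Call a set $R$ of pairs \emph{essential} for a graph $W$ if the complete graph has a Hamiltonian cycle $C$ such that every Hamiltonian cycle in $W\cup C$ contains $R$. In particular, $R\subseteq C$. Subsets of essential sets are essential. Also, a set $R$ that is essential for $W$ is essential for every subgraph of $W\cup R$.

\begin{lemma}\label{lem-rank}
A graph $U$ has at most $4^j\binom{2M}{2j}$ subsets of size $j$ that are essential for $U$.
\end{lemma}

\begin{proof}
We may assume that $j\ge1$. The degree sequence of such a subset lies in $\{0,1,2\}^M$ and has sum $2j$, which leaves at most $\binom{2M}{2j}$ possibilities. Let $R_1,\dots,R_q$ be distinct essential subsets with the same degree sequence, and let $C_1,\dots,C_q$ be their cycles. We show that $q\le4^j$.

The multigraph $\Gamma_{ih}=(C_i\setminus R_i)+R_h$ is 2-regular. If it is connected, then it is a Hamiltonian cycle in $U\cup C_i$, so it contains $R_i$, and hence $R_h=R_i$. Thus $\Gamma_{ih}$ is connected precisely when $i=h$.

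Let $V_0$ be the set of vertices of positive degree in $R_1$, and fix $v_0\in V_0$. Consider maps $\chi:V_0\to\{0,1\}$ with $\chi(v_0)=0$. Let $f_i(\chi)$ be $1$ if $\chi$ agrees on any two vertices that are connected in $C_i\setminus R_i$, and $0$ otherwise. Define $g_h(\chi)$ in the same way from $R_h$. Every component of $C_i\setminus R_i$ meets $V_0$. Therefore $\sum_\chi f_i(\chi)g_h(\chi)=2^{c-1}$, where $c$ is the number of components of $\Gamma_{ih}$. Modulo 2, this factors the $q\times q$ identity matrix through a space of dimension $2^{|V_0|-1}\le4^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-hcp}]
Let $H$ be the input graph. We access it only by asking whether a pair is an edge. We maintain a set $W$ of edges already found and a disjoint set $K$ of candidate pairs, and we write $A=H\cap K$. Initially $W$ is empty and $K$ contains all pairs. Put
\[
m=\lceil400r\ln M\rceil,\qquad w=\lceil16mM^2/r^2\rceil,
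\]
and perform at most $\lceil\log_2M\rceil+1$ rounds of the following steps.

\begin{enumerate}
\item Query the pairs of $K$ in uniformly random order until $w+m$ edges have been found. If $K$ runs out first, output a Hamiltonian cycle of $W\cup A$, if there is one, and stop.
\item Add the first $w$ edges found to $W$, and call the others $e_1,\dots,e_m$. For a set $Z$ of pairs and $0\le j\le m$, let $\Phi_j(Z)$ be the number of sets $R\subseteq\{e_1,\dots,e_j\}$ such that $Z\cup R$ is essential for $W$. Call a pair $e$ \emph{$(Z,j)$-heavy} if $\Phi_j(Z\cup\{e\})>\Phi_j(Z)/2$. Let $K(Z)$ be the set of pairs that are $(Z,j)$-heavy for more than half of $j=0,\dots,m-1$.
\item Choose $Z$ uniformly among the sets of at most $8r$ pairs. There are at most $M^{16r}$ such sets. Add $e_1,\dots,e_m$ to $W$, and replace $K$ by $(K\cap K(Z))\setminus W$.
\end{enumerate}

Suppose that a round starts with $W\cup A$ Hamiltonian and $|A|\ge w+m$. We claim that, with probability at least $\frac12M^{-16r}$, it leaves $W\cup A$ Hamiltonian and divides $|A|$ by at least four. In proving this, $A$ denotes the set at the start of the round, and ``essential'' refers to $W$ as it is in step 2.

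\emph{Few subsets of the sample are essential.} Fix $j$ indices from $\{1,\dots,m\}$. Let $R$ be the corresponding set of edges, and let $U$ consist of $R$ and the first $w$ edges found. If $R$ is essential, then it is essential for $U$. Given $U$, the set $R$ is a uniformly random $j$-subset of it. By Lemma \ref{lem-rank},
\[
\Ex\,\Phi_m(\emptyset)\le\sum_j\frac{\binom mj}{\binom{w+j}j}4^j\binom{2M}{2j}
\le\sum_j\binom{2M}{2j}\Big(\frac{4m}w\Big)^j
\le\big(1+2\sqrt{m/w}\big)^{2M}\le e^r.
\]
By Markov's inequality, $\Phi_m(\emptyset)\le4e^r\le16^r$ with probability at least $3/4$. In that case,
\begin{equation}\label{eq-phi}
1\le\Phi_j(Z)\le16^r\qquad\text{for all $j$ and all essential $Z$.}
\end{equation}

\emph{Some guess keeps a cycle.} Choose a Hamiltonian cycle in $W\cup A$ whose set $F$ of edges outside $W$ is as small as possible. By minimality, $F$ is essential. Start with $Z=\emptyset$ and, while $F\setminus K(Z)$ is nonempty, add one of its members to $Z$. At each addition, none of $\Phi_0(Z),\dots,\Phi_{m-1}(Z)$ increases, and at least half of them fall by a factor of at least two. Under \eqref{eq-phi}, their product stays between $1$ and $2^{4rm}$, so there are at most $8r$ additions. We obtain an essential set $Z^*$ with $|Z^*|\le8r$ and $F\subseteq K(Z^*)$.

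\emph{This guess discards most of $A$.} For a fixed $Z$, let $N_Z$ be the number of $j<m$ for which $e_{j+1}$ is $(Z,j)$-heavy. Let $p_j(Z)$ be the conditional probability that $e_{j+1}$ is $(Z,j)$-heavy, given the first $w+j$ edges found. Since $(1-p/2)e^{p/2}\le1$, successive conditioning gives
\[
\Ex\Big[2^{-N_Z}\exp\Big(\tfrac12\sum_{j<m}p_j(Z)\Big)\Big]\le1.
\]
By Markov's inequality and a union bound, with probability at least $3/4$ the expression in square brackets is at most $4M^{16r}$ for every $Z$ with $|Z|\le8r$. Assume both this and \eqref{eq-phi}, an event of probability at least $1/2$.

We have $\Phi_{j+1}(Z)=\Phi_j(Z)+\Phi_j(Z\cup\{e_{j+1}\})$. Hence $(3/2)^{N_{Z^*}}\le16^r$, so $N_{Z^*}\le7r$, and
\[
\sum_{j<m}p_j(Z^*)\le2\ln\big(4M^{16r}2^{7r}\big)\le44r\ln M\le m/8.
\]
Each edge of $A\cap K(Z^*)$ that was not found in this round contributes at least $1/|A|$ to more than $m/2$ of the terms $p_j(Z^*)$. There are therefore at most $|A|/4$ such edges. Step 3 chooses $Z^*$ with probability at least $M^{-16r}$, and this proves the claim.

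After $\lceil\log_2M\rceil$ successful rounds, $A$ would be empty. So if $H$ is Hamiltonian, a Hamiltonian cycle is output with probability at least $2^{-O(r\log^2M)}$.

Now fix the random choices, namely an ordering of all pairs and a set $Z$ for each round. Put two graphs in the same class if they give the same sequence of answers. Membership of a class is checked by testing a fixed list of pairs, and the output is constant on each class. The sequence of answers is determined by the set of pairs answered positively, and this set has size $O((M^2/r)\log^2M)$. The bound on $\ell$ follows.
\end{proof}

\section{Handling the other target problems}\label{sec-handling}

For $k$-SAT, the corresponding trade-off comes from the sparsification algorithm of Impagliazzo, Paturi and Zane \cite{ipz}. We repeat their argument, with thresholds chosen to display the exponent that we need.

\begin{lemma}\label{lem-sat}
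Let $1\le r\le M$. Instances of order $M$ have $(t,\ell)$-schemes with $t=O(r\log M)$ and $\ell=O(M^\kappa r^{1-\kappa}\log M)$, where $\kappa=k$ for $k$-SAT, and $\kappa=2$ for clique and SAT.
\end{lemma}

\begin{proof}
Let $\alpha=\lceil M/r\rceil$. We first treat formulas with clauses of size at most $\kappa$, for any fixed $\kappa\ge2$. Regard clauses as sets of literals, and always delete a clause that strictly contains another. For $1\le|H|<j\le\kappa$, call $(H,j)$ \emph{crowded} if at least $\alpha^{j-|H|}$ clauses of size $j$ contain the set $H$. While there is a crowded pair, choose one with least $j$ and then with largest $H$, breaking ties by a fixed rule. Then either add the clause $H$, or take a \emph{petal step}: add $C\setminus H$ for every clause $C\supset H$ of size $j$.

Every step strengthens the formula, and any given satisfying assignment survives one of the two choices. No clause is added twice, so there are at most $(2M+1)^\kappa$ steps. At the end no pair is crowded, so at most $2M\alpha^{j-1}$ clauses have size $j$.

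We claim that, if $1\le|D|<j$, then at most $2\alpha^{j-|D|}$ added clauses of size $j$ containing $D$ are present at any time. This number can grow only in a step on a pair $(H,j')$ with $j'>j$. Before that step it is less than $\alpha^{j-|D|}$, by the minimality of $j'$. Adding $H$ raises it by at most one. A petal step raises it only if $D\cap H=\emptyset$. In that case $(H\cup D,j')$ is not crowded, by the maximality of $H$, so the increase is less than $\alpha^{j'-|H|-|D|}=\alpha^{j-|D|}$. This proves the claim.

Let $n_j$ be the number of clauses of size $j$ that are ever added. Each either survives to the end or is deleted when a smaller clause is added. Therefore
\[
n_j\le2M\alpha^{j-1}+\sum_{h<j}2\alpha^{j-h}n_h,
\]
and induction gives $n_j\le2M(3\alpha)^{j-1}$. A petal step that adds clauses of size $j$ adds at least $\alpha^j$ of them. Hence there are at most $3^\kappa M/\alpha\le3^\kappa r$ petal steps.

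The scheme guesses which steps are petal steps, and follows a given satisfying assignment with probability $M^{-O(r)}$. The class of an input is its final formula, which takes $O(M\alpha^{\kappa-1}\log M)$ bits to describe. The output is a fixed satisfying assignment of that formula with as many true variables as possible. This handles $k$-SAT. For clique, use the formula with a clause $\neg u\vee\neg v$ for each non-edge $uv$, and follow a maximum clique.

For SAT, repeatedly take the first literal that occurs in at least $\alpha$ remaining clauses, assign it a value, and simplify. At most $r$ of these literals are made true, since each then removes at least $\alpha$ clauses. Guess the steps at which this happens. The partial assignment and the final formula take $O(M\alpha\log M)$ bits to describe. They define the class, and determine a solution if the guess was right.
\end{proof}

Theorem \ref{thm-hcp} and Lemma \ref{lem-sat} also hold for instances of order \emph{at most} $M$. We record the actual order $M'$ in the class, and use $\min(r,M')$ in place of $r$.

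\section{Recovering many answers at once}\label{sec-product}

Fix a language $\Lambda$. For an $a\times b$ array $X$ of $s$-bit strings, let $\rows(X)\in\{0,1\}^a$ record which rows contain a member of $\Lambda$. This vector can be guessed, which takes $t=a$. It can also be computed from the whole array, which takes $\ell=abs$. We show that, for a hard language, a scheme must essentially pay one of these prices. The two extreme cases correspond to the results of \cite{fs,dvm} and \cite{drucker}.

\begin{theorem}\label{thm-product}
Let $a$ and $b$ be polynomially bounded functions of $s$, with $b\to\infty$. Suppose that, for all large $s$, computing $\rows(X)$ has a $(t,\ell)$-scheme, where $t=o(a)$ and $\ell=o(ab)$. Then $\Lambda\in\coNPpoly$.
\end{theorem}

The proof conditions on success in a few rows, as in parallel repetition \cite{raz} and in \cite{drucker}. It uses two standard tools. The first is the set lower bound protocol of Goldwasser and Sipser \cite{gs}, with its error reduced and its coins fixed. It states that, for every circuit $\Gamma(x,\omega)$ and integer $\theta\ge1$, some nondeterministic circuit of size polynomial in that of $\Gamma$ accepts $x$ whenever $|\{\omega:\Gamma(x,\omega)=1\}|\ge\theta$, and rejects $x$ whenever this number is at most $\theta/2$. The second is an entropy estimate.

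\begin{lemma}\label{lem-entropy}
Let $\beta$ be uniform on $\{0,1\}^d$ and independent of $U$. Let $V$ take at most $2^h$ values, put $Y=(U,V)$, and let $E$ be an event of probability at least $2^{-t}$. Define
\[
\delta_i=\sum_y\big|\Pr[Y=y,\beta_i=0\mid E]-\Pr[Y=y,\beta_i=1\mid E]\big|.
\]
Then $\sum_i\delta_i^2\le2(t+h)$.
\end{lemma}

\begin{proof}
Compute entropies in bits, conditionally on $E$. Conditioning multiplies probabilities by at most $2^t$, so the chain rule for relative entropy gives $\mathbf H(\beta\mid U)\ge d-t$. Hence $\sum_i\mathbf H(\beta_i\mid Y)\ge\mathbf H(\beta\mid Y)\ge d-t-h$. By the inequalities of Pinsker and Jensen, $1-\mathbf H(\beta_i\mid Y)\ge\delta_i^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-product}]
Fix a large $s$. We may assume that $\Lambda$ has both members and non-members of length $s$. Let $\mu_0$ be any distribution on the non-members, and $\mu_1$ any distribution on the members. We will find a nondeterministic circuit $\mathcal T$, of size bounded by a fixed polynomial in $s$, such that
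\begin{equation}\label{eq-gap}
\Pr_{x\sim\mu_0}[\mathcal T\text{ accepts }x]-\Pr_{x\sim\mu_1}[\mathcal T\text{ accepts }x]\ge0.4.
\end{equation}
This suffices. By the minimax theorem, there is then one distribution on such circuits under which every non-member is accepted with probability at least $0.4$ greater than every member. By Hoeffding's inequality and a union bound, some list of $O(s)$ circuits has the property that every non-member is accepted by more of them than any member is. A threshold of these circuits is a nondeterministic circuit for the complement of $\Lambda$ at length $s$.

\emph{A random array.} A \emph{board} $B$ gives each cell $(i,j)$ three strings $B^0_{ij},B^1_{ij}\sim\mu_0$ and $B^*_{ij}\sim\mu_1$, all independent. Independently, choose $\omega=(v,J,\beta)$ uniformly from $\{0,1\}^a\times\{1,\dots,b\}^a\times\{0,1\}^{a\times b}$. Define $X=X(B,\omega)$ by
\[
X_{ij}=\begin{cases}B^*_{ij}&\text{if $v_i=1$ and $J_i=j$,}\\ B^{\beta_{ij}}_{ij}&\text{otherwise.}\end{cases}
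\]
Then $\rows(X)=v$. By averaging, we can fix a strategy whose output $D=D(X)\in\{0,1\}^a$ equals $v$ with probability at least $2^{-t}$. Write $z(X)$ for the class of $X$.

\emph{Conditioning.} For a set $I$ of rows, let $E_I$ be the event that $D$ agrees with $v$ on $I$. Start with $I=\emptyset$, and keep adding any row $i$ with $\Pr[D_i\ne v_i\mid E_I]>0.01$. Since $2^{-t}\le\Pr[E_I]\le0.99^{|I|}$ throughout, this stops with $|I|=o(a)$. Put $E=E_I$, and write $\Pr_E$ for probability conditional on $E$. Every row now satisfies $\Pr_E[D_i\ne v_i]\le0.01$.

Apply Lemma \ref{lem-entropy} to $v$, with $Y$ constant. It shows that $\Pr_E[v_i=0]\ge0.49$ for all but $o(a)$ rows. Apply it again to $\beta$, with $U=(B,v)$ and $V=(z(X),D)$. The resulting numbers satisfy $\sum_{i,j}\delta_{ij}^2\le2(t+\ell+a)=o(ab)$. Finally, in every row the probabilities $\Pr_E[v_i=1,J_i=j,D_i=0]$ sum over $j$ to at most $0.01$, so at least half of them are at most $0.02/b$. These estimates are uniform in $\mu_0$ and $\mu_1$. For large $s$, we can therefore fix a cell $(i,j)$ with $i\notin I$ and
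\begin{equation}\label{eq-cell}
\Pr\nolimits_E[v_i=0,D_i=0]\ge0.48,\qquad\delta_{ij}\le0.01,\qquad
\Pr\nolimits_E[v_i=1,J_i=j,D_i=0]\le\frac{0.02}b.
\end{equation}

\emph{Planting a string.} Let $X^x$ be $X(B,\omega)$ with cell $(i,j)$ overwritten by $x$. For a board $B$ and a class $z$, define
\[
\phi_{B,z}(x)=\Pr_\omega\big[z(X^x)=z\text{ and $D(X^x)$ agrees with $v$ on $I\cup\{i\}$}\;\big|\;v_i=0\big].
\]
This function does not depend on the three strings of $B$ at $(i,j)$. Let $\phi_0,\phi_1,\phi_*$ be its values at $B^0_{ij},B^1_{ij},B^*_{ij}$. For a function $g$ of $(B,z)$, write $\langle g\rangle=\Ex_B\sum_zg(B,z)/\Pr[E]$.

If $v_i=0$ and $\beta_{ij}=\gamma$, then cell $(i,j)$ of $X$ holds $B^\gamma_{ij}$. Hence, for each board, class and $\gamma\in\{0,1\}$,
\[
\Pr\nolimits_E[B,\ z(X)=z,\ v_i=0,\ D_i=0,\ \beta_{ij}=\gamma]=\frac{\Pr[B]\,\phi_\gamma}{4\Pr[E]}.
\]
Exchanging $B^0_{ij}$ and $B^1_{ij}$ shows that $\langle\phi_0\rangle=\langle\phi_1\rangle$. Summing the last display then gives $\langle\phi_0\rangle=2\Pr_E[v_i=0,D_i=0]$, and the triangle inequality gives $\langle|\phi_0-\phi_1|\rangle\le4\delta_{ij}$.

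If $v_i=1$ and $J_i=j$, then $X$ is the array obtained by resetting $v_i$ to $0$ and overwriting cell $(i,j)$ with $B^*_{ij}$. As $i\notin I$, this gives $\langle\phi_*\rangle=2b\Pr_E[v_i=1,J_i=j,D_i=0]$. From \eqref{eq-cell} we conclude that
\[
\langle\phi_0\rangle\ge0.96,\qquad\langle|\phi_0-\phi_1|\rangle\le0.04,\qquad\langle\phi_*\rangle\le0.04.
\]

\emph{The test.} Draw $(B,z)$ with probability proportional to $\Pr[B]\phi_0$. The condition defining $\phi_{B,z}(x)$ can be checked with the circuit of the class $z$. The set lower bound protocol therefore gives a nondeterministic circuit $\mathcal T$ of polynomial size that accepts $x$ if $\phi_{B,z}(x)\ge\phi_0$, and rejects $x$ if $\phi_{B,z}(x)\le\phi_0/2$.

Neither $\mathcal T$ nor the weight $\phi_0$ depends on $B^1_{ij}$ or $B^*_{ij}$. These two strings are thus still samples from $\mu_0$ and $\mu_1$, independent of $\mathcal T$. By the symmetry between $\phi_0$ and $\phi_1$, the first is accepted with probability at least
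\[
\frac{\langle\phi_0\mathbf1[\phi_1\ge\phi_0]\rangle}{\langle\phi_0\rangle}
\ge\frac{\langle\min(\phi_0,\phi_1)\rangle}{2\langle\phi_0\rangle}
=\frac12-\frac{\langle|\phi_0-\phi_1|\rangle}{4\langle\phi_0\rangle}
\ge\frac12-\frac{0.01}{0.96}.
\]
The second is accepted with probability at most
\[
\frac{\langle\phi_0\mathbf1[\phi_*>\phi_0/2]\rangle}{\langle\phi_0\rangle}
\le\frac{2\langle\phi_*\rangle}{\langle\phi_0\rangle}\le\frac{0.08}{0.96}.
\]
The difference exceeds $0.4$, so some outcome of $\mathcal T$ satisfies \eqref{eq-gap}.
\end{proof}

\section{Size of an arbitrary conversion}\label{sec-size}

It remains to express $\rows(X)$ as an exact cover instance whose number of elements does not depend on $b$. From now on, $\Lambda$ is a fixed NP-complete language.

\begin{lemma}\label{lem-compose}
There is a positive integer $d$ with the following property for large $s$. From an array $X$ and a number $h\in\{0,\dots,a\}$, one can construct in polynomial time an exact cover instance with $n\le as^d$ and $L\le abs^d$. If $h$ is the number of ones in $\rows(X)$, then the instance is solvable, and $\rows(X)$ can be read from any solution.
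\end{lemma}

\begin{proof}
For each row $i$, take Boolean variables for an $s$-bit string $y_i$, a witness and a flag $v_i$. Using auxiliary variables, write a 3-CNF formula saying that exactly $h$ flags are set, and that whenever $v_i=1$ the witness of row $i$ certifies $y_i\in\Lambda$. This takes $as^{O(1)}$ variables and clauses, and the bits of each $y_i$ occur $s^{O(1)}$ times. Group the variables into \emph{blocks}. Each $y_i$ is a block with permitted values $X_{i1},\dots,X_{ib}$. Every other variable is a block with permitted values $0$ and $1$.

The elements of the instance are the blocks, the clauses, and the occurrences of literals in clauses. For each block and permitted value, there is a set consisting of the block and the occurrences that this value makes false. For each occurrence $o$ in a clause $C$, there are sets $\{C,o\}$ and $\{o\}$. A choice of values for the blocks extends to an exact cover precisely when every clause has a true literal. The bounds on $n$ and $L$ follow from the construction.

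A flag can be set only in a row containing a member of $\Lambda$. If there are exactly $h$ such rows, then a solution exists, and every solution sets exactly their flags.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(b)]
Suppose that a conversion of the stated order exists. We need only that it succeeds with some positive constant probability. Fix an integer $\gamma\ge(d+1)/\varepsilon$, and put
\[
a=s^\gamma,\qquad\nu=as^d,\qquad b=\lfloor\nu^{c-1}\rfloor.
\]
Then $b\to\infty$, $ab=\Theta(\nu^cs^{-d})$ and $\nu^\varepsilon\ge s^{d+1}$. The instances of Lemma \ref{lem-compose} have $n\le\nu$ and $L\le\nu^c$. They are therefore converted to instances of order at most some integer $M=O(1+\nu^{-\varepsilon}f(\nu,\nu^c))$.

A $(t,\ell)$-scheme for these target instances gives a $(t+O(\log a),\ell)$-scheme for $\rows(X)$, as follows. Choose $h$ uniformly, and choose the random bits of the conversion and a strategy for the target. Let the class of $X$ be the class of the target instance obtained from it. To compute the output, apply the recovery algorithm to the output of the strategy and read the flags. All of this is done by circuits of polynomial size. By Theorem \ref{thm-product}, it is now enough to find a scheme for the target with $t=o(a)$ and $\ell=o(ab)$.

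For targets other than chromatic number, $f(\nu,\nu^c)=\nu^{1+(c-1)/\kappa}$, where $\kappa=k$ for $k$-SAT and $\kappa=2$ otherwise. We may assume that $\varepsilon<(c-1)/\kappa$ was chosen at the outset, and may then take $M\ge a$. Apply Theorem \ref{thm-hcp} or Lemma \ref{lem-sat} with $r=a/s=\nu s^{-d-1}$. Then $t=O((a/s)\log^2s)=o(a)$, and
\[
\ell=O\big(M^\kappa r^{1-\kappa}\log^3s\big)
=O\big(\nu^{c-\kappa\varepsilon}s^{(d+1)(\kappa-1)}\log^3s\big)
=O\big(\nu^cs^{-d-1}\log^3s\big)=o(ab).
\]

For chromatic number with $c\le2$, we have $M=O(a/s)$. Guessing a colouring gives $t=O(M\log M)=o(a)$ and $\ell=0$. With $c>2$, we have $M^2=O(1+\nu^{c-2\varepsilon})=o(ab)$. Giving each graph its own class, with an optimal colouring as output, gives $t=0$ and $\ell=o(ab)$.

In every case $\Lambda\in\coNPpoly$, contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-colour}]
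By Theorem \ref{thm-main}(a), exact cover instances with $n\le\nu$ and $L\le\nu^2$ convert to chromatic number on $\Ot(\nu)$ vertices. Following this by a conversion of the excluded kind gives order $\Ot(\nu^{1+1/\kappa-\varepsilon})$, with success probability at least $1/4$. Since $f(\nu,\nu^2)=\nu^{1+1/\kappa}$, the preceding proof applies with $c=2$ and with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

Two questions remain open. The recovery algorithm is used to obtain all $a$ answers from a single solution, and we do not know whether the lower bounds hold for reductions that preserve only solvability. Also, Theorem \ref{thm-colour} is not known to be tight. The best conversion we know from chromatic number to HCP has $n^{2+o(1)}$ vertices, so under our assumption the optimal exponent for that pair lies between $3/2$ and $2$.

\end{document}
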